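# BOUNDED AND DISCONTINUOUS OPTIMAL CONTROLS FOR THE POISSON EQUATION WITH POINTWISE GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control of the Poisson equation in $\mathbb R^d$, $d\ge2$, with an $L^2$ cost and a pointwise bound on the Euclidean norm of the gradient of the state. On $C^{1,1}$ or convex domains and for sufficiently regular bounds, the optimal control inherits every finite integrability exponent $r\ge2$ of the data. It is bounded if the data are bounded and the desired control is Lipschitz. No constraint qualification and no lower control bound are needed. On $C^{1,1}$ domains with $r>d$, a Slater condition then yields measure-valued multipliers. If, for such domains and for bounded data with Lipschitz desired control, a positive gradient bound is the only constraint, the control is also in $H^1_{\rm loc}$.

For $d\ge3$ this regularity is optimal. We construct a problem with $C^\infty$ data whose optimal control is discontinuous and lies in no $W^{1,q}_{\rm loc}$ with $q>2$. Finally, if the only constraint is a constant gradient bound that is inactive near the boundary, the quadratic penalty method with parameter $\gamma$ approximates the optimal value to order $\gamma^{-\alpha}$ for every $\alpha<1/2$, in every dimension. The exponent $1/2$ is sharp for $d\ge3$.

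**Key words.** Gradient constraints, regularity of optimal controls, Lagrange multipliers, penalty methods, obstacle problem.

**AMS subject classifications.** 49N60, 49K20, 49M30, 35J86

## 1. Introduction.

The subject of this paper is the problem

$$
(P)\qquad
\begin{aligned}
&\min_{z=(y,u)}\ J(z)=\tfrac12\|y-y_d\|^2+\tfrac\beta2\|u-u_d\|^2\\
&\text{subject to}\quad -\Delta y=u,\quad y\in H^1_0(\Omega),\quad u\in L^2(\Omega),\\
&\phantom{\text{subject to}}\quad u\le\varphi_u,\quad y\le\varphi_y,\quad |\nabla y|\le\varphi\quad\text{a.e. in }\Omega .
\end{aligned}
$$

Here $\beta>0$, $y_d,u_d\in L^2(\Omega)$, $\|\cdot\|$ is the $L^2$ norm and $|\cdot|$ is the Euclidean norm. This is the model problem of Gfrerer [11]. We make the following assumptions, in which $c_0\ge0$ is a constant and Laplacians are taken in the sense of distributions.

(P1) $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain which is convex or of class $C^{1,1}$.

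(P2) $\varphi\ge0$ is Lipschitz on $\bar\Omega$ and $\Delta(\varphi^2)\le c_0$.

(P3) Either $\varphi_y\equiv+\infty$, or $\varphi_y\in H^1(\Omega)$ and $\Delta\varphi_y\le c_0$. Either $\varphi_u\equiv+\infty$, or $\varphi_u\in L^2(\Omega)$ and $\varphi_u\ge-c_0$.

(P4) There is a feasible point.

Then $(P)$ has a unique solution $\bar z=(\bar y,\bar u)$. Assumption (P2) holds for every nonnegative $\varphi\in C^{1,1}(\bar\Omega)$. It also holds for the distance to any nonempty closed set, so the Slater condition may fail.

An $L^2$ control does not produce a continuously differentiable state, and this obstructs the usual multiplier theory. Since the work of Casas and Fernández [4], the standard remedy has been to force $u\in L^r(\Omega)$ with $r>d$, by two-sided control bounds or by an $L^r$ term in the cost; see [7], [12], [17], [18]. In [11] the problem is left unchanged and generalized penalty methods are shown to converge without multipliers. Multipliers are recovered there under the *hypothesis* $\bar u\in L^r(\Omega)$, $r>d$, which is verified only for two-sided control bounds.

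For constraints on the values of the state, higher regularity is known from Frehse [9] and from Casas, Mateos and Vexler [5]. For constraints on the derivative, Brenner, Sung and Wollner [2] prove higher regularity when $d=1$. They ask about higher dimensions, in a formulation with componentwise bounds, and note that the required regularity theory is not available.

We prove three results for the Euclidean constraint.

1. *The hypothesis of [11] follows from the data.* Under (P1)–(P4), data in $L^r$ give $\bar u\in L^r$ for $2\le r<\infty$. Bounded data with $u_d$ Lipschitz give $\bar u\in L^\infty$ (Theorem 2.2). On $C^{1,1}$ domains with $r>d$, a Slater point therefore suffices for the existence of multipliers (Theorem 3.1). Under assumption (P5) below, which makes a positive gradient bound the only constraint, we also obtain $\bar u\in H^1_{\rm loc}$ (Theorem 3.2).

2. *For $d\ge3$ this regularity is optimal.* With $\varphi\equiv1$, $u_d=0$ and a suitable $y_d\in C_c^\infty$, the optimal control is discontinuous and its gradient is not locally $q$-integrable for any $q>2$ (Theorem 5.1).

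3. *The order of the penalty method does not depend on the dimension.* Assume (P5), a constant bound, and an active set that does not meet the boundary. Then the error in the optimal value and the squared error in the control are $O(\gamma^{-\alpha})$ for all $\alpha<1/2$ (Theorem 4.2). For the optimal value and $d\ge3$ the exponent is sharp (Corollary 5.3). Earlier estimates, based on the size of the constraint violation, are in [14], [18]; the exponents in [14] decrease as $d$ grows.

The first result rests on the observation that truncating $\Delta y$ by means of an obstacle problem preserves the constraints of $(P)$. This truncation is the partial balayage of potential theory [13]. Deriving regularity from an auxiliary problem that preserves the constraint set is an idea of Brezis and Stampacchia [3], who used it for second-order inequalities. Obstacle problems have recently served as Calderón–Zygmund decompositions in [6], [8]. The geometry of our counterexample is modelled on Lebesgue's spine [15].

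Section 2 treats integrability and boundedness, and section 3 treats multipliers and differentiability. Section 4 contains the error estimate. The counterexample is constructed in section 5.

## 2. Integrability and boundedness of the optimal control.

Put
$$g=u_d-\beta^{-1}(-\Delta)^{-1}(\bar y-y_d),$$
where the inverse is taken with zero boundary values. The derivative of $J$ at $\bar z$ in direction $z-\bar z$ equals $\beta\int(\bar u-g)(u-\bar u)$. Hence
$$\int_\Omega(\bar u-g)(u-\bar u)\ge0\quad\text{for every feasible }(y,u).\tag{2.1}$$

Let $y\in H_0^1(\Omega)$ with $\Delta y\in L^2(\Omega)$, and let $k>0$. Denote by $h=h_k$ the solution of
$$\min\Big\{\int_\Omega\tfrac12|\nabla h|^2+(k-\Delta y)h\ :\ h\in H_0^1(\Omega),\ h\ge0\Big\},\tag{2.2}$$
and put $S=S_k=\{h>0\}$. The Lewy–Stampacchia inequality [16] gives $0\le k-\Delta(y+h)\le(k-\Delta y)^+$. Thus $h\in H^2_{\rm loc}(\Omega)$ and $\Delta h=0$ a.e. outside $S$. Together with complementarity this yields
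$$\Delta h=(k-\Delta y)1_S,\qquad \Delta y\le k\ \text{ a.e. outside }S.\tag{2.3}$$

**Lemma 2.1.** *Assume (P1)–(P3). There is $k_0>c_0$, depending only on $\Omega$, $\varphi$ and $c_0$, with the following property. If $k\ge k_0$ and $|\nabla y|\le\varphi$, then $|\nabla(y+h)|\le\varphi$. If moreover $y\le\varphi_y$, then $y+h\le\varphi_y$.*

*Proof.* By truncating $y$ at small levels and mollifying, we find $y_n\in C_c^\infty(\Omega)$ with $y_n\to y$ in $H_0^1(\Omega)$ and
$$|\nabla y_n|\le\varphi_n:=(\varphi^2+1/n)^{1/2}.$$
By (P1) we can exhaust $\Omega$ by smooth domains $\Omega_n\supset\operatorname{supp}y_n$ which satisfy an exterior ball condition with a common radius $R$. Let $h_n$ solve (2.2) for $y_n$ on $\Omega_n$, and extend it by zero.

The sequence $(h_n)$ is bounded in $H_0^1(\Omega)$, and every nonnegative function in $C_c^\infty(\Omega)$ is admissible for large $n$. Hence $h_n\rightharpoonup h$. It therefore suffices to prove $|\nabla\tilde y|\le\varphi_n$ for $\tilde y=y_n+h_n$. By the Lewy–Stampacchia inequality, $\tilde y\in C^1(\bar\Omega_n)$.

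Suppose that $F=|\nabla\tilde y|^2-\varphi_n^2$ has a positive maximum at $x_0\in\bar\Omega_n$. Then $\nabla h_n(x_0)\ne0$.

If $x_0\in\Omega_n$, it follows that $h_n(x_0)>0$, so $\Delta\tilde y=k$ near $x_0$. There
$$\Delta F\ge2|D^2\tilde y|^2-c_0\ge 2k^2/d-c_0 .$$
For large $k$ the right-hand side is positive, which excludes a local maximum.

Now let $x_0\in\partial\Omega_n$, with outer normal $\nu$. Near $x_0$ we have $\tilde y=h_n>0$ and $\Delta\tilde y=k$ in $\Omega_n$, so $\tilde y$ is smooth up to the boundary. Put $a=-\partial_\nu\tilde y(x_0)>\varphi_n(x_0)$.

We first bound $a$ independently of $k$ and $n$. Let $B_R(x_1)$ be an exterior ball at $x_0$, and put $B(x)=M(R^{-d}-|x-x_1|^{-d})$. This function is superharmonic. For a constant $M$ depending only on $\Omega$ and $\max\varphi$, we have
$$B\ge(1+\max\varphi)(|x-x_1|-R)\ge y_n\quad\text{in }\Omega_n .$$
The set $\{\tilde y>B\}$ lies in $\{h_n>0\}$, where $\tilde y-B$ is subharmonic, so it is empty. Hence $a\le a_0:=MdR^{-d-1}$.

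Let $\mathcal H\ge-(d-1)/R$ be the sum of the principal curvatures at $x_0$. Then $\partial_\nu^2\tilde y=k+\mathcal Ha$, and so $\partial_\nu|\nabla\tilde y|^2=-2a(k+\mathcal Ha)$. Since $F$ is maximal at $x_0$, this derivative is at least $-2\varphi_n(x_0)\operatorname{Lip}\varphi$. Consequently
$$k\le\operatorname{Lip}\varphi+(d-1)a_0/R,$$
which is false for large $k$. The gradient bound follows.

For the last assertion, the function $\zeta=(y+h-\varphi_y)^+$ satisfies $0\le\zeta\le h$. It therefore belongs to $H_0^1(\Omega)$ and vanishes outside $S$. By (2.3), $\|\nabla\zeta\|^2\le(c_0-k)\int\zeta\le0$. □

**Theorem 2.2.** *Assume (P1)–(P4). Conditions on $\varphi_u$ apply only when it is finite.*

*(a) If $2\le r<\infty$ and $y_d,u_d,\varphi_u\in L^r(\Omega)$, then $\bar u\in L^r(\Omega)$.*

*(b) If $r>d$, $y_d\in L^r(\Omega)$, $u_d\in W^{1,r}(\Omega)$ and $\varphi_u\in L^\infty(\Omega)$, then $\bar u\in L^\infty(\Omega)$.*

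*Proof.* Put $v=\Delta\bar y=-\bar u$ and solve (2.2) with $y=\bar y$ and $k\ge k_0$. The control $u=\bar u-\Delta h$ equals $-k\le\varphi_u$ on $S$ and equals $\bar u$ elsewhere. By Lemma 2.1 the pair $(\bar y+h,u)$ is feasible. So (2.1) gives $\int(v+g)\Delta h\ge0$, and by (2.3) this reads
$$\|\Delta h_k\|^2\le\int_\Omega(g+k)\,\Delta h_k .\tag{2.4}$$

Let $T_\epsilon(h)=\min\{h/\epsilon,1\}$. Since $\int T_\epsilon(h)\Delta h\le0$, letting $\epsilon\to0$ gives $\int\Delta h\le0$. At a level $l>k$ this means $\int_{S_l}(v-l)\ge0$, and hence
$$(l-k)|S_l|\le\int_{S_l}(v-k)\le|S_l|^{1/2}\|(v-k)^+\|.$$
Since $\{v>k\}\subset S_k$, we obtain
$$(l-k)^2|S_l|\le\|\Delta h_k\|^2 .\tag{2.5}$$

(a) We may assume $r>2$. As $\bar y$ is bounded, $g\in L^r(\Omega)$. From (2.4) and $\int\Delta h_k\le0$ we get $\|\Delta h_k\|^2\le\int_{S_k}g^2$. Put $k_j=2^jk_0$ and $\theta^2=2^{-r-1}$. Then (2.5) gives
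$$|S_{k_{j+1}}|\le\theta^2|S_{k_j}|+k_j^{-2}\int_{\{|g|>\theta k_j\}}g^2 .$$
Multiply by $k_{j+1}^r$, sum over finitely many $j$, and absorb the first term on the right. Since $\sum_{\theta k_j<|g|}k_j^{r-2}\le C|g|^{r-2}$, we find
$$\sum_jk_j^r|S_{k_j}|\le C\Big(1+\int_\Omega|g|^r\Big).$$
Because $\{v>k_j\}\subset S_{k_j}$, this proves $v^+\in L^r(\Omega)$.

(b) Under (P1), the operator $(-\Delta)^{-1}$ maps $L^r$ into $W^{1,\infty}$ for $r>d$; see [10] for convex domains. Thus $g\in W^{1,r}(\Omega)\subset L^\infty(\Omega)$. For $k\ge\max\{k_0,\|g\|_\infty\}$, integration by parts gives
$$\int(g+k)T_\epsilon(h)\Delta h=-\int T_\epsilon(h)\nabla g\cdot\nabla h-\int(g+k)T_\epsilon'(h)|\nabla h|^2\le\int_S|\nabla g||\nabla h|.$$
Hence (2.4) implies $\|\Delta h\|^2\le C|S|^{1/2-1/r}\|\nabla h\|$. Moreover
$$\|\nabla h\|^2\le\|h\|\,\|\Delta h\|\le C|S|^{1/d}\|\nabla h\|\,\|\Delta h\|.$$
Inserting these bounds into (2.5) yields
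$$(l-k)^2|S_l|\le C|S_k|^{1+2/d-2/r}.$$
The exponent exceeds one. Iterate along the levels $k_j=k+A(1-2^{-j})$ with $A$ large. Then $|S_{k_j}|\to0$, and so $v\le k+A$.

This controls the negative part of $\bar u$ in both cases. If $\varphi_u$ is finite, it controls the positive part. Otherwise we apply Lemma 2.1 to $-\bar y$. The state $\bar y-h$ is then feasible, and the same argument applies with $(v,g)$ replaced by $(-v,-g)$. □

## 3. Duality.

The multiplier rule can now be applied to $(P)$ as it stands.

**Theorem 3.1.** *Assume (P1)–(P4), let $\Omega$ be of class $C^{1,1}$, and let the data satisfy the assumptions of Theorem 2.2(a) with some $r>d$. Let $\varphi_y\in C(\bar\Omega)$ if it is finite. Suppose that some feasible $(\hat y,\hat u)$ with $\hat u\in L^r(\Omega)$ satisfies $\hat y<\varphi_y$ and $|\nabla\hat y|<\varphi$ on $\bar\Omega$.*

*Then $\bar y\in W^{2,r}(\Omega)\subset C^1(\bar\Omega)$. There are finite nonnegative measures $\lambda,\mu$ on $\bar\Omega$, supported in $\{\bar y=\varphi_y\}$ and $\{|\nabla\bar y|=\varphi\}$ respectively, such that*
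$$\int_\Omega(\bar u-g)(u-\bar u)+\int(y-\bar y)\,d\lambda+\int\nabla\bar y\cdot\nabla(y-\bar y)\,d\mu\ge0$$
*for every $u\in L^r(\Omega)$ with $u\le\varphi_u$, where $y$ is the state of $u$.*

*Proof.* By Theorem 2.2, $\bar u$ also solves $(P)$ restricted to $L^r(\Omega)$. On this space, $u\mapsto y-\varphi_y$ and $u\mapsto\frac12(|\nabla y|^2-\varphi^2)$ are convex differentiable maps into $C(\bar\Omega)$. At $\hat u$ their values are interior points of the negative cone. The multiplier theorem for convex problems under Slater's condition [1] gives the assertion, with the factor $1/\beta$ absorbed in $\lambda$ and $\mu$. □

In this situation the hypothesis $\bar u\in L^r(\Omega)$ of [11, section 4] is satisfied. Hence [11, Theorem 4.2 and Proposition 4.3] apply to penalty functions satisfying (Q1)–(Q3) of that paper. The approximate multipliers for the two state constraints stay bounded as measures, and their weak-$*$ cluster points are multipliers.

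For the rest of this section and in the next one we assume in addition:

(P5) $\Omega$ is of class $C^{1,1}$, $\varphi_u\equiv\varphi_y\equiv+\infty$, $\varphi>0$ on $\bar\Omega$, $y_d\in L^\infty(\Omega)$, and $u_d$ is Lipschitz.

Then $g$ is Lipschitz, $\bar u$ is bounded, $\bar y\in W^{2,r}(\Omega)$ for all $r<\infty$, and $0$ is a Slater point. Fix $r>d$. The bounded function $p=\Delta\bar y+g$ satisfies
$$\int_\Omega p\,\Delta\zeta+\int\nabla\bar y\cdot\nabla\zeta\,d\mu=0\qquad\text{for all }\zeta\in W^{2,r}(\Omega)\cap H_0^1(\Omega).\tag{3.1}$$
We fix a nonnegative radial mollifier $\omega$ supported in the unit ball, and write $f_\delta$ for the mollification of $f$ at scale $\delta$.

**Theorem 3.2.** *Under (P1)–(P5), we have $\bar u\in H^1_{\rm loc}(\Omega)$ and $\bar y\in H^3_{\rm loc}(\Omega)$.*

*Proof.* Let $\Gamma$ be the compactly supported solution of $\Delta\Gamma=\omega-\delta_0$. It is radial, nonnegative and in $W^{1,1}$. Put $\Gamma^\delta=\delta^{-d}\Gamma(\cdot/\delta)$. Then
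$$\Delta(\Gamma^\delta*f)=\delta^{-2}(f_\delta-f),\qquad\int\big(\Gamma^\delta+|x||\nabla\Gamma^\delta|\big)\le C .$$
For $\eta\in C_c^\infty(\Omega)$ and small $\delta$, put $P=\eta p$ and $\zeta=\eta\,(\Gamma^\delta*P)$. Since $\Delta\bar y$ is bounded and $\eta,g$ are Lipschitz, we have, uniformly in $x$ and $\delta$,
$$\nabla\zeta=\eta^2\,\nabla\Gamma^\delta*\Delta\bar y+O(1)=\eta^2\delta^{-2}\nabla(\bar y_\delta-\bar y)+O(1).$$
On $\operatorname{supp}\mu\cap\operatorname{supp}\eta$ we have $|\nabla\bar y|=\varphi$. There Jensen's inequality and (P2) give
$$2\nabla\bar y\cdot\nabla(\bar y_\delta-\bar y)\le|\nabla\bar y_\delta|^2-\varphi^2\le(\varphi^2)_\delta-\varphi^2=\delta^2\,\Gamma^\delta*\Delta(\varphi^2)\le C\delta^2 .$$
Hence (3.1) implies $\int p\Delta\zeta\ge-C$. On the other hand,
$$\int p\Delta\zeta=\delta^{-2}\int P(P_\delta-P)+2\int p\,\nabla\eta\cdot(\nabla\Gamma^\delta*P)+O(1).$$
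As $\nabla\Gamma^\delta$ is odd, the middle term equals
$$\iint p(x)p(x')\big[\eta(x')\nabla\eta(x)-\eta(x)\nabla\eta(x')\big]\cdot\nabla\Gamma^\delta(x-x')\,dx\,dx'=O(1).$$
Therefore $\delta^{-2}\int P(P-P_\delta)\le C$. The Fourier multiplier $\delta^{-2}(1-\hat\omega(\delta\xi))$ is nonnegative and converges to $c|\xi|^2$ with $c>0$. Plancherel's theorem and Fatou's lemma give $P\in H^1$. Thus $\bar u=g-p\in H^1_{\rm loc}(\Omega)$, and $\bar y\in H^3_{\rm loc}(\Omega)$ by elliptic regularity. □

## 4. Error estimates.

In this section we also assume:

(P6) $\varphi\equiv1$, and the active set $\{|\nabla\bar y|=1\}$ does not meet $\partial\Omega$.

Any other positive constant bound reduces to this case by scaling the data. We fix $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ near the active set. The first step is to limit the concentration of the multiplier.

**Lemma 4.1.** *Under (P1)–(P6), for every $\theta>0$ there is $C$ such that $\mu(B_\rho(x_0))\le C\rho^{d-2-\theta}$ for all $x_0$ and all $\rho\le1$.*

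*Proof.* It suffices to consider $x_0\in\operatorname{supp}\mu$, small $\rho$ and $\theta<1$. Take $x_0$ as the origin. Extend $\bar y$ by zero, so that it is 1-Lipschitz on $\mathbb R^d$. Put
$$y=\bar y-\bar y(0),\quad e=\nabla y(0),\quad\ell=\rho^\theta,\quad h=\rho^2/\ell,\quad D(x)=|x+\ell e|-\ell-y(x).$$
Let $n=(x+\ell e)/|x+\ell e|$. Since $\nabla D=n-\nabla y$,
$$|\nabla D|^2\le2(1-n\cdot\nabla y)=2\,\partial_nD.\tag{4.1}$$
In particular, $D$ is nondecreasing along the half-lines issuing from $-\ell e$.

Let $x'$ be the component of $x$ orthogonal to $e$. Since $\bar y\in C^{1,1-\theta/2}(\bar\Omega)$, for $|x|\le5\rho$ we have $y(x)=e\cdot x+o(h)$ and
$$\frac{|x'|^2}{3\ell}-o(h)\le D(x)\le\frac{|x'|^2}{\ell}+o(h),$$
uniformly in $x_0$.

Consider the disc $B'=\{e\cdot x=-3\rho,\ |x'|\le4\rho\}$. Let $\mathcal C$ be the part beyond $B'$ of the cone with vertex $-\ell e$ spanned by $B'$. Then:

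- $B_\rho\subset\mathcal C$, and $D\le2h$ on $B_\rho$;
- $y<-2\rho$ on $B'$;
- $D>4h$ on the rim of $B'$, and hence on the whole lateral boundary of $\mathcal C$.

Choose a smooth bounded nondecreasing function $T$, with bounded derivatives, such that $T=0$ on $(-\infty,-2]$ and $T'=1$ on $[-1,1]$. Choose a smooth nonincreasing function $\Theta$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. The function
$$\zeta=\eta\,T(y/\rho)\,\Theta(D/h)\,1_{\mathcal C}$$
vanishes near $\partial\mathcal C$, so it is admissible in (3.1).

On $\operatorname{supp}\mu$ we have $\nabla y\cdot\nabla D=n\cdot\nabla y-1\le0$. Thus $\nabla y\cdot\nabla\zeta\ge0$ there, and $\nabla y\cdot\nabla\zeta\ge1/\rho$ on $B_\rho\cap\operatorname{supp}\mu$. Consequently
$$\mu(B_\rho)\le\rho\,\|p\|_\infty\int|\Delta\zeta| .$$
Since $\Delta y$ is bounded and $|\Delta D|\le C/\ell$ on $\mathcal C\cap\Omega$,
$$|\Delta\zeta|\le C\big(\rho^{-2}+h^{-2}|\nabla D|^2\,1_{\{2h\le D\le3h\}}\big)1_{\mathcal C\cap\Omega}.$$
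By (4.1), the integral of $|\nabla D|^21_{\{2h\le D\le3h\}}$ along each half-line is at most $2h$. The solid angle of $\mathcal C$ is $O((\rho/\ell)^{d-1})$, and $h^{-1}\le\rho^{-2}$. Therefore $\mu(B_\rho)\le C\rho^{d-2-\theta(d-1)}$. As $\theta$ is arbitrary, the lemma follows. □

Following [11], let $\psi$ be a convex, lower semicontinuous, nondecreasing function. Let $z_\psi=(y_\psi,u_\psi)$ minimize
$$J_\psi(z)=J(z)+\int_\Omega\psi(|\nabla y|-1)$$
subject to the state equation alone.

**Theorem 4.2.** *Assume (P1)–(P6). Let $\gamma\ge1$ and $\tau\ge0$ be such that $\psi(0)\le\tau$ and $\psi(t)\ge\gamma(t^+)^2-\tau$ for $t\ge-1$. For every $\alpha<1/2$ there is $C$, independent of $\psi$, $\gamma$ and $\tau$, such that*
$$\|u_\psi-\bar u\|^2+|J_\psi(z_\psi)-J(\bar z)|\le C(\gamma^{-\alpha}+\tau).$$

*Proof.* Put $e=y_\psi-\bar y\in H^2(\Omega)\cap H_0^1(\Omega)$ and $v=(|\nabla y_\psi|-1)^+$. Since $J$ is quadratic,
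$$J(z_\psi)-J(\bar z)\ge\beta\int p\,\Delta e+\tfrac\beta2\|\Delta e\|^2 .$$
For small $\delta$ let $\zeta=(1-\eta)e+(\eta e)_\delta$. By Theorem 3.2,
$$\Big|\int p\,\Delta(e-\zeta)\Big|=\Big|\int(p-p_\delta)\Delta(\eta e)\Big|\le C\delta\|\Delta e\|.$$
Near $\operatorname{supp}\mu$ we have $\zeta=e_\delta$. By density, (3.1) applies to $\zeta$ and gives $\int p\Delta\zeta=-\int\nabla\bar y\cdot\nabla e_\delta\,d\mu$. On $\operatorname{supp}\mu$,
$$\nabla\bar y\cdot\nabla e_\delta\le v_\delta+\nabla\bar y\cdot\nabla(\bar y-\bar y_\delta).$$
By (3.1), the $\mu$-integral of the last term equals $\int\nabla p\cdot\nabla(\eta(\bar y-\bar y_\delta))$. This is $O(\delta^2)$ by Theorem 3.2. Further, $\int v_\delta\,d\mu\le\|v\|\,\|\mu_\delta\|$, and Lemma 4.1 gives
$$\|\mu_\delta\|^2\le\mu(\Omega)\sup\mu_\delta\le C\delta^{-2-\theta}.$$
Young's inequality now yields
$$J(z_\psi)+\gamma\|v\|^2\ge J(\bar z)+\tfrac\beta4\|\Delta e\|^2-C\big(\delta^2+\gamma^{-1}\delta^{-2-\theta}\big).$$
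The left-hand side is at most $J_\psi(z_\psi)+\tau|\Omega|$, and $J_\psi(z_\psi)\le J_\psi(\bar z)\le J(\bar z)+\tau|\Omega|$. Taking $\delta=c\gamma^{-1/4}$ and $\theta$ small completes the proof. □

For the quadratic penalty $\psi(t)=\gamma(t^+)^2$ we may take $\tau=0$. For the logarithmic-quadratic penalty [11, (2.2)] with $\epsilon\le1$ and $\kappa\ge2\epsilon^2$, we may take $\gamma=\kappa/(2\epsilon^2)$ and $\tau=\kappa(3/2+|\ln\epsilon|)$.

## 5. A discontinuous optimal control.

**Theorem 5.1.** *Let $d\ge3$, $\beta=1$, $u_d=0$, $\varphi\equiv1$ and $\varphi_u\equiv\varphi_y\equiv+\infty$. There are a ball $\Omega$ and a function $y_d\in C_c^\infty(\Omega)$ such that (P1)–(P6) hold, $\bar u$ has no continuous representative in $\Omega$, and $\bar u\notin W^{1,q}_{\rm loc}(\Omega)$ for every $q>2$.*

We write $x=(x^\parallel,x^\perp)\in\mathbb R^{d-2}\times\mathbb R^2$ and
$$t=x_1,\qquad w=|x^\parallel|^2,\qquad s=|x^\perp|^2 .$$
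For a function $U(w,s)$ we have $\Delta(tU)=t\,\mathcal LU$, where
$$\mathcal L=4s\partial_s^2+4\partial_s+\mathcal T,\qquad\mathcal T=4w\partial_w^2+2d\,\partial_w .$$
For $0\le w<1$ put
$$L(w)=\exp\frac1{1-w},\qquad b=1/L,\qquad\sigma=e^{-L},$$
and put $b=\sigma=0$ for $w\ge1$. Both $b$ and $\sigma$ are smooth, and $L'=L\log^2L$. The multiplier will be carried by the set
$$K=\{w\le1,\ s\le\sigma(w)\}.$$
This set narrows very rapidly towards its rim $\Sigma=\{w=1,\ s=0\}$. For $d=3$ it is a spindle with two spines.

Let $\mathcal S$ be the algebra of smooth functions on $[0,1)$ each of whose derivatives is bounded by a constant times a power of $L$. It contains $L$, $b$, and all functions that are smooth on $[0,1]$. The set $\sigma\mathcal S$ is an ideal of $\mathcal S$ and is closed under differentiation. Its elements, extended by zero, are smooth on $[0,\infty)$. Below, $N$ denotes an exponent that may change from line to line, and $\asymp$ denotes equality up to constant factors.

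**Lemma 5.2.** *There are smooth functions $G,F$ on $[0,\infty)\times[0,1]$ and a constant $M>0$ such that $U=G\log s+F$ has the following properties.*

*(i) $G=a_0(w)+b(w)s+s^2H(w,s)$ with $H$ smooth, $a_0\in\sigma\mathcal S$ and $|a_0|\le C\sigma$. For $w\ge1$ we have $G=0$ and $U=s+Ms^3$.*

*(ii) $(\mathcal L^2+1)U$ extends smoothly to $s=0$.*

*(iii) For $w<1$ and $s=\sigma(w)$, we have $U=U_s=U_{ss}=0$ and $U_{sss}\asymp b\sigma^{-2}$.*

*(iv) $U\ge0$ and $U_w\ge-U/4$ for $\sigma(w)\le s\le1$.*

*Proof.* **Step 1: the logarithmic part.** Define
$$c_1=-\tfrac18(3-2L)\,\mathcal Tb\in\mathcal S,\qquad a_0=b\sigma+c_1\sigma^2,\qquad a_1=b,$$
and define $a_2,a_3,\dots$ by
$$16(n+1)^2(n+2)^2a_{n+2}+8(n+1)^2\,\mathcal Ta_{n+1}+(\mathcal T^2+1)a_n=0,\qquad n\ge0 .$$
All $a_n$ are smooth and vanish for $w\ge1$. By Borel's lemma there is a smooth function $H$, vanishing for $w\ge1$, whose Taylor series at $s=0$ is $\sum_n a_{n+2}s^n$.

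Put $G=a_0+bs+s^2H$. The recursion says that $(\mathcal L^2+1)G$ vanishes to infinite order at $s=0$. Since
$$\mathcal L(G\log s)=(\mathcal LG)\log s+8G_s,$$
property (ii) holds for every smooth $F$.

**Step 2: the smooth part.** Put
$$U_0=b(s+\sigma)\log s+(s+\sigma)-2b(s-\sigma),\qquad Q=(c_1\sigma^2+s^2H)\log s .$$
Then $U_0+Q$ equals $G\log s$ plus a smooth function. At $s=\sigma$, the values of $Q$ and $Q_s$ belong to $\sigma\mathcal S$. Modulo $\sigma\mathcal S$, the value of $Q_{ss}$ there is $-c_1+(3-2L)a_2$. Since
$$a_2=-\tfrac18\mathcal Tb-\tfrac1{64}(\mathcal T^2+1)a_0,$$
our choice of $c_1$ puts this value in $\sigma\mathcal S$ as well.

Hence the second-order Taylor polynomial $\Pi$ of $Q(w,\cdot)$ at $s=\sigma$ has coefficients in $\sigma\mathcal S$, and it extends smoothly by zero to $w\ge1$. We set
$$E=Q-\Pi,\qquad U=U_0+E+M(s-\sigma)^3 .$$
Then (i) and (ii) hold for every $M$.

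**Step 3: the leading term.** Let $w<1$ and $\sigma\le s\le1$, and put $\xi=s/\sigma$. Then $U_0=b\sigma\Phi(\xi)$, where
$$\Phi(\xi)=(\xi+1)\log\xi-2(\xi-1).$$
Put $\Psi=\xi\Phi'-\Phi=\xi-1-\log\xi$. For $\xi\ge1$,
$$\Phi\ge c\,(\xi-1)^3\xi^{-2},\qquad\Psi\ge c\,(\xi-1)^2\xi^{-1},\qquad\Phi\le\Psi\log\xi .$$
The first two inequalities follow from positivity and the behaviour at $1$ and $\infty$. The third is equivalent to $\xi\ge1+\log\xi+\frac12\log^2\xi$.

We have $\partial_wU_0=L'b\sigma(\Psi-b\Phi)$, $L'b\ge1$, and $1-b\log\xi=b\log(1/s)$. Therefore
$$U_0\ge c\,b\,\frac{(s-\sigma)^3}{s^2},\qquad\partial_wU_0\ge c\,b\,\frac{(s-\sigma)^2}{s}\log\frac1s .\tag{5.1}$$

**Step 4: the remainder.** On the same region, $|Q_{sss}|+|Q_{sssw}|\le CL^N/s$. We use Taylor's formula with integral remainder, together with $\log\xi\le2L(s-\sigma)/s$ and $|\sigma'|=L'\sigma$. This gives
$$|E|\le CL^N(s-\sigma)^3/s,\qquad|E_w|\le CL^N(s-\sigma)^2 .\tag{5.2}$$
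Directly from the definition of $E$ we also have
$$|E|+|E_w|\le Cs^2\log(e/s)+C\sigma L^N .\tag{5.3}$$

Fix $w_0<1$ sufficiently close to $1$. We distinguish three regions.

- If $w\ge w_0$ and $s\le\sqrt\sigma$, then $L^Ns$ is small. By (5.1) and (5.2), $|E|\le U_0/2$ and $|E_w|\le\partial_wU_0$.
- If $w\ge w_0$ and $s\ge\sqrt\sigma$, then $\log\xi\ge L/2$, so $U_0\ge s/4$. By (5.3), $|E|+|E_w|\le U_0/8+C(s-\sigma)^3$.
- If $w\le w_0$, then $\sigma$ and $|\sigma'|$ are bounded below. By (5.2), $|E|\le C(s-\sigma)^3$ and $|E_w|\le C|\sigma'|(s-\sigma)^2$.

Now $\partial_wU_0\ge0$ and $\partial_w(s-\sigma)^3=3|\sigma'|(s-\sigma)^2$. For large $M$ we obtain, in all three regions,
$$U\ge\tfrac12U_0+\tfrac M2(s-\sigma)^3,\qquad U_w\ge-\tfrac18U_0-C(s-\sigma)^3\ge-\tfrac14U .$$
This proves (iv) for $w<1$. For $w\ge1$ it follows from (i).

Each of the three summands of $U$ vanishes to third order at $s=\sigma$. At that point
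$$U_{sss}=b\sigma^{-2}+O(L^N/\sigma)+6M .$$
After increasing $M$ if necessary, this gives (iii). □

*Proof of Theorem 5.1.* **Step 1: the state.** Let $V(x)=U(w,s)$ outside $K$ and $V=0$ on $K$, for $s\le1$. By (i) and (iii), $V$ is smooth outside $K$ and of class $C^2$ outside $\Sigma$.

Its second derivatives are bounded on bounded sets. Indeed, by (i) it suffices to examine $a_0\log s$ and $bs\log s$ for $s\ge\sigma$. There $|a_0|/s\le C$ and $b|\log s|\le1$. The remaining terms are bounded because $a_0\in\sigma\mathcal S$ and $b$ is smooth. As $\Sigma$ has codimension three, $V\in C^{1,1}$.

Let $A=\max V$. Let $\chi_1(s)$ and $\chi_2(w)$ be smooth nonincreasing cut-off functions. The first equals $1$ for $s\le1/4$ and $0$ for $s\ge1/2$. The second equals $1$ for $w\le4$ and $0$ for $w\ge9$. Put
$$\tilde V=A-\chi_1\chi_2(A-V),\qquad Y=-t\tilde V .$$
The function $\tilde V$ is nonnegative on $\mathbb R^d$ and has bounded Hessian. Taylor's formula therefore gives $|\nabla\tilde V|^2\le C\tilde V$.

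By (iv), $\tilde V_w\ge-\tilde V/4$ for $w\le1$, and by (i), $\tilde V_w\ge0$ for $w\ge1$. Since $t^2\le w$,
$$\partial_tY=-\tilde V-2t^2\tilde V_w\le-\tilde V/2 .$$
Also $|\nabla Y|^2\le C\tilde V$ for $|t|\le10$. For small $\varepsilon>0$ with $\varepsilon A<1/10$, the function $y_0=t+\varepsilon Y$ therefore satisfies
$$|\nabla y_0|^2=1+2\varepsilon\,\partial_tY+\varepsilon^2|\nabla Y|^2\le1\quad\text{for }|t|\le10 .$$

Choose a smooth function $T$ with $|T'|\le1$, $T(a)=a$ for $|a|\le3$, and $T(a)=0$ for $|a|\ge9$. Choose a cut-off function $\chi_3\in C_c^\infty(\mathbb R^{d-1})$ equal to $1$ on the unit ball. Put
$$y=\chi_3\big((x_2,\dots,x_d)/\ell\big)\,T(y_0).$$
This function vanishes for $|t|\ge10$. For large $\ell$, we have $y_0=(1-\varepsilon A)t$ wherever the cut-off varies, so $|\nabla y|^2\le(1-\varepsilon A)^2+C\ell^{-2}\le1$ there.

Thus $y\in C^{1,1}$ has compact support, satisfies $|\nabla y|\le1$, and is smooth outside $K$. Near $K$ it equals $t-\varepsilon tV$. On $K$ we have $\nabla y=e_1$, the first unit vector. Let $\Omega$ be an open ball containing the support of $y$.

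**Step 2: the multiplier.** By (ii), $R=(\mathcal L^2+1)U$ is a smooth function of $(w,s)$. Put $f=-tR$.

On the smooth hypersurface $\partial K\setminus\Sigma$ we use the defining function $\varrho=s-\sigma(w)$. It satisfies $|\nabla\varrho|^2=4\sigma+4w\sigma'^2\asymp\sigma$. The outer normal $\nu$ of $K$ has first component $\nu_1=2t|\sigma'|/|\nabla\varrho|$.

By (iii), $Y=-tU_{sss}\varrho^3/6+O(\varrho^4)$ on the outer side. Hence $Y$ is of class $C^2$ across the surface, and the normal derivative of $\Delta Y$ jumps by
$$-tU_{sss}|\nabla\varrho|^3=-m\,\nu_1,\qquad m:=\frac{U_{sss}|\nabla\varrho|^4}{2|\sigma'|}\asymp\frac b{|\sigma'|}.$$
The quantity $m$ depends only on $w$. Through $s=\sigma(w)$ we regard it as a function $m(s)$ of $s$. Then
$$m(s)\asymp\frac1{s\,\log^2(1/s)\,\big(\log\log(1/s)\big)^2},\qquad\int_0^{\sigma(w)}m(s)\,ds\asymp\int_w^1b=o(1-w).\tag{5.4}$$

Define
$$\mu_0=\Big(m(s)+\frac12\int_{\sigma^{-1}(s)}^wR(w',s)\,dw'\Big)1_K .$$
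The second summand is bounded, vanishes on $\partial K\setminus\Sigma$, and has $t$-derivative $-f$. By (5.4), $\mu_0$ is integrable. Near $K$ and away from $\Sigma$, with $dS$ the surface measure of $\partial K$, we have
$$(\Delta^2+1)Y=f\,1_{\mathbb R^d\setminus K}-m\nu_1\,dS,\qquad\partial_t\mu_0=-f\,1_K-m\nu_1\,dS .$$
Subtracting gives
$$(\Delta^2+1)Y-\partial_t\mu_0=f.\tag{5.5}$$

This identity also holds across $\Sigma$. To see this, cut off a test function in a $\delta$-neighbourhood of $\Sigma$. The resulting error in the terms involving $Y$ and $f$ is $O(\delta)$, because $\Delta Y$ is bounded and $\Sigma$ has codimension three. The error in the term involving $\mu_0$ is $\delta^{-1}o(\delta)$ by (5.4).

On $K\cap\{s>0\}$ the function $\mu_0$ is continuous. It is positive on $\partial K\setminus\Sigma$, and it tends to $+\infty$ uniformly as $s\to0$. So its negative part is bounded and supported in a compact subset of the interior of $K$. Choose $0\le\mu_1\in C_c^\infty(\operatorname{int}K)$ such that
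$$\mu=\varepsilon(\mu_0+\mu_1)\ge0 .$$

**Step 3: optimality.** Define
$$y_d=\Delta^2y+y-\operatorname{div}(\mu\nabla y).$$
Outside $K$ this is smooth. Near $K$ it equals $t+\varepsilon f-\varepsilon\,\partial_t\mu_1$ by (5.5). Hence $y_d\in C_c^\infty(\Omega)$.

Let $\tilde y$ be any feasible state and put $\zeta=\tilde y-y$. This function is Lipschitz and locally in $H^2$, and $\mu\in L^1$. We may therefore test the definition of $y_d$ with mollifications of $\zeta$ and pass to the limit:
$$\int_\Omega\Delta y\,\Delta\zeta+(y-y_d)\zeta=-\int_K\mu\,\partial_t\zeta .\tag{5.6}$$
The right-hand side equals $\int_K\mu\,(1-\partial_t\tilde y)\ge0$. By convexity, $\bar y=y$ and $\bar u=-\Delta y$. Assumptions (P1)–(P6) hold.

**Step 4: the singularity.** In the interior of $K$ we have $\bar u=0$. At the points with $s=0$ and $1<w<4$, the control is smooth and equals $4\varepsilon t$ by (i). Both sets accumulate at the point $e_1\in\Sigma$. So $\bar u$ has no continuous representative there.

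Outside $K$ and near it,
$$\bar u=\varepsilon t\big((\mathcal LG)\log s+\text{a smooth function}\big),\qquad\mathcal LG=4b+\mathcal Ta_0+O(s).$$
For $|t|>1/2$, $w$ near $1$ and $\sigma<s<2\sigma$, this gives $|\nabla\bar u|\ge c\,b\sigma^{-1/2}$. The corresponding annulus in the $x^\perp$-plane has area $\pi\sigma$. For $q>2$, the function $b^q\sigma^{1-q/2}$ is not integrable near $w=1$. Hence $\bar u\notin W^{1,q}_{\rm loc}(\Omega)$. □

By (5.4), the multiplier of this example also shows that the exponent $d-2$ in Lemma 4.1 cannot be raised. The same concentration limits the penalty method.

**Corollary 5.3.** *For the problem of Theorem 5.1 and $\psi(t)=\gamma(t^+)^2$, there is $c>0$ such that for all large $\gamma$,*
$$J(\bar z)-J_\psi(z_\psi)\ge c\,\gamma^{-1/2}(\log\gamma)^{-6}.$$

*Proof.* Let $\delta=\gamma^{-1/4}$ and $0<a\le\delta^2$. Put
$$\zeta=a\,t\,\chi(x^\parallel)\,\chi(x^\perp/\delta),$$
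where each $\chi$ is a smooth cut-off function equal to $1$ on the unit ball and supported in the ball of radius $2$.

On $K$ we have $\partial_t\zeta=a\chi(x^\perp/\delta)\ge0$. Integrating over $\{w<1/2,\ \delta/2<|x^\perp|<\delta\}$ and using (5.4), we obtain
$$\int\mu\,\partial_t\zeta\ge c\,a\,|\log\delta|^{-3}.$$
Moreover $\|\zeta\|^2+\|\Delta\zeta\|^2\le Ca^2\delta^{-2}$.

The support of $\zeta$ has volume $O(\delta^2)$. On it $\nabla\bar y=e_1+O(\delta)$, because $Y\in C^{1,1}$ and $\nabla Y=0$ for $s=0$, $w\le4$. Hence
$$(|\nabla(\bar y+\zeta)|-1)^+\le|\nabla\bar y\cdot\nabla\zeta|+\tfrac12|\nabla\zeta|^2\le Ca .$$
The penalty term at $\bar y+\zeta$ is therefore at most $C\gamma a^2\delta^2=Ca^2\delta^{-2}$. Identity (5.6) holds for this $\zeta$ too, and so
$$J_\psi(z_\psi)\le J(\bar z)-c\,a\,|\log\delta|^{-3}+Ca^2\delta^{-2}.$$
Choose $a$ as a small multiple of $\delta^2|\log\delta|^{-3}$. □

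The lower bound concerns the optimal value. We do not prove a matching lower bound for the error in the control. The construction uses two directions transversal to $x_1$, so it says nothing about continuity when $d=2$.
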